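# CLUSTERED APPROXIMATION OF DOMINANT EIGENSPACES FROM EIGENVALUE GROWTH ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered matrix approximation replaces the dense factors of the truncated SVD by block diagonal ones. We prove that such factors capture the dominant eigenspace of every weighted graph whose eigenvalues grow sufficiently, with no assumption on cuts, degrees, or geometry. Let $\lambda_1\le\lambda_2\le\cdots$ be the Laplacian eigenvalues, let $K\le L$, and put $\gamma=\lambda_K/\lambda_{L+1}$. (1) Suppose that $\gamma\le\varepsilon\delta$, where $\varepsilon\le1/2$ and $\delta$ is below an absolute constant. Then a block diagonal basis with $O(L\log(1/\varepsilon))$ clusters and $(4L/(\varepsilon K))^{O(\delta\log(1/\delta))}$ vectors per cluster reproduces the first $K$ eigenvectors with relative squared Frobenius error $\varepsilon$. (2) If clusters may overlap and $\gamma<1/j$ for an integer $j\ge2$, then $O(L)$ vectors with $O((L/K)^{1/(j-1)})$ nonzeros per vertex suffice, with constants depending only on the accuracy and on $1-j\gamma$. (3) At a fixed small error, and with the number of clusters restricted, the first exponent is optimal in order and the second is exactly optimal. The bounds do not depend on the number of vertices. The constructions are deterministic algorithms, and they also apply to the top singular subspaces of rectangular nonnegative matrices.

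**Key words.** clustered matrix approximation, low rank approximation, graph Laplacian, sparse bases, spectral clustering

**AMS subject classifications.** 15A23, 65F50, 65F55, 05C50

## 1. Introduction.

### 1.1. Motivation.

Storing $K$ eigenvectors of a graph on $n$ vertices takes $nK$ numbers. Savas and Dhillon [18] proposed to partition the vertices into $c$ clusters and to keep $k$ vectors on each. The basis

$$\bar U=\operatorname{diag}(\bar U_1,\dots,\bar U_c)$$

has up to $ck$ columns but takes only $nk$ numbers. In their experiments it was more accurate than the truncated SVD at equal memory, and its range nearly contained the dominant singular subspace [18, secs. 4.3 and 4.7].

Their error bounds involve the off-diagonal blocks and the singular value tails of the dense blocks of a given partition. They do not say when a good partition exists, or how large $k$ must be. These questions decide whether the method saves memory. We show that the eigenvalues alone give a sufficient condition, with bounds that are sharp in the worst case.

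*Example* 1.1. Take $r$ disjoint copies of the $m$-dimensional cube, with the Laplacian scaled so that the eigenvalue $i$ has multiplicity $r\binom mi$. The first $K=r(m+1)$ eigenvectors have an exact block diagonal basis with $k=m+1$. Fix $j\ge2$, and let $L$ count the eigenvalues up to $j$. Then $\lambda_K/\lambda_{L+1}=1/(j+1)$, and $L/K$ has order $m^{j-1}$. Thus $k$ has order $(L/K)^{1/(j-1)}$, whatever $r$ is.

In this example the rank per cluster can be read off from the spectrum. Our theorems give bounds of the same form when no clusters are known to be present.

### 1.2. Contributions.

Let $U_K$ contain the first $K$ Laplacian eigenvectors. Let $L\ge K$ with $\lambda_{L+1}>0$, and put $\gamma=\lambda_K/\lambda_{L+1}$. Error means relative squared Frobenius error. There are three contributions.

The main one is Theorem 3.2. If $\gamma\le\varepsilon\delta$, where $\varepsilon\le1/2$ and $\delta$ is below an absolute constant, then a block diagonal basis with

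$$c=O(L\log(1/\varepsilon)),\qquad k\le\Big(\frac{4L}{\varepsilon K}\Big)^{C\delta\log(1/\delta)}$$

reproduces $U_K$ with error $\varepsilon$. Consider any sequence of graphs with $K\to\infty$, $L\le K^{O(1)}$, and $\gamma\to0$. Taking $\varepsilon=\delta=\max(\sqrt\gamma,1/K)$, we can store $U_K$ with error $o(1)$ in

$$(n+LK)K^{o(1)}\quad\text{numbers instead of}\quad nK.$$

No gap between consecutive eigenvalues is needed. Corollary 3.6 compares the result with the truncated SVD of a nonnegative matrix that satisfies the analogous condition.

The second contribution, Theorem 3.1, concerns overlapping clusters. If $\gamma<1/j$ with $j\ge2$, any fixed accuracy is reached with $O((L/K)^{1/(j-1)})$ numbers per vertex. The constant depends on the accuracy and on $1-j\gamma$.

The third is a pair of lower bounds at fixed small error. The factor $\log(1/\delta)$ cannot be removed, even with $L^{1.7}$ clusters. For overlapping bases of size polynomial in $L$, neither the exponent $1/(j-1)$ nor the threshold $\gamma<1/2$ can be improved.

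### 1.3. Outline.

Section 2 collects the tools. Section 3 contains the algorithms and their error bounds. Section 4 proves the lower bounds and discusses limitations. Related work is reviewed in section 5, and section 6 concludes.

### 1.4. Notation.

Rows are indexed by $x,y\in\{1,\dots,n\}$, and $X_x$ is row $x$ of $X$. Calligraphic letters denote sets. Inequalities, absolute values, and positive parts of vectors are entrywise. Vectors defined on a subset are extended by zero. Logarithms are natural unless a base is shown.

For a vector $\psi$ and a vector-valued function $f$ of the row index, $\psi f$ is the matrix with rows $\psi_xf_x$. Every matrix can be written $X=\rho u$ with $\rho\ge0$ and $\|u_x\|=1$. We put $X^{[j]}=\rho\,u^{\otimes j}$. The *stable rank* of $X$ is $\|X\|_F^2/\|X\|_2^2$, which is $K$ for $U_K$. For symmetric $B$ we write $B[X]=\operatorname{tr}(X^{\mathsf T}BX)$.

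A *$(c,k)$-clustered basis* is a matrix with orthonormal columns that, after a permutation of its rows, is block diagonal with at most $c$ blocks of at most $k$ columns each.

## 2. Preliminaries.

A *generalized Laplacian* is a symmetric positive semidefinite matrix with nonpositive off-diagonal entries. Examples are the combinatorial and normalized Laplacians of a graph with nonnegative weights, and $\|A\|_2^2I-AA^{\mathsf T}$ for any entrywise nonnegative $A$.

Throughout, $H$ is an $n\times n$ generalized Laplacian with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $1\le L<n$ satisfies $\lambda_{L+1}>0$. In this section, and in the algorithms and proofs of sections 3.1 and 3.2, we scale $H$ so that $\lambda_{L+1}=1$.

Let $\Pi$ be the orthogonal projector onto the first $L$ eigenvectors. Then

$$\|(I-\Pi)X\|_F^2\le H[X].\tag{2.1}$$

We measure sets of rows by $\operatorname{vol}(\mathcal S)=\sum_{x\in\mathcal S}\Pi_{xx}$. The total volume is $L$.

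### 2.1. Energy and heat flow.

Put $w_{xy}=-H_{xy}$ for $x\ne y$, and $w_{xx}=0$. For $\psi\ge0$ define

$$E_\psi(f)=\frac12\sum_{x,y}w_{xy}\psi_x\psi_y\|f_x-f_y\|^2.$$

The next two lemmas are standard.

LEMMA 2.1. *Let $\psi\ge0$, and let $v,v'$ take unit vectors as values. Then*

$$H[\psi v]=H[\psi]+E_\psi(v),\qquad E_\psi(v\otimes v')\le E_\psi(v)+E_\psi(v').$$

*In particular $H[X^{[j]}]\le jH[X]$. If $H\psi=0$, then $H[\psi f]=E_\psi(f)$ for every $f$.*

*Proof.* The identity follows from $\frac12\|v_x-v_y\|^2=1-\langle v_x,v_y\rangle$. The inequality follows from $1-st\le(1-s)+(1-t)$ for $s,t\le1$. Together with $H[\psi]\ge0$ they give the bound on $X^{[j]}$. For the last claim substitute $H_{xx}\psi_x=\sum_yw_{xy}\psi_y$. ∎

LEMMA 2.2. *Let $B$ be a generalized Laplacian and $t>0$.*

(a) *The matrices $e^{-tB}$ and $(I+B)^{-1}$ are entrywise nonnegative and have norm at most one.*

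(b) *If $X\ne0$ and $X'=e^{-tB}X$, then $B[X']/\|X'\|_F^2\le t^{-1}\log(\|X\|_F/\|X'\|_F)$.*

(c) *If $g\ge0$ and $f$ is a combination of eigenvectors with eigenvalues at most $\theta$, then $\langle g,|f|\rangle\le e^{\theta t}\|f\|\,\|e^{-tB}g\|$.*

(d) *If $(I+B)b\ge0$, then $e^{-tB}b\le e^tb$.*

*Proof.* For (a), write $e^{-tB}=e^{-ts}e^{t(sI-B)}$ with $s$ large, and use $(I+B)^{-1}=\int_0^\infty e^{-t}e^{-tB}\,dt$. For (b), the function $\log\|e^{-tB}X\|_F$ is convex in $t$, with derivative $-B[X']/\|X'\|_F^2$. Part (c) follows from $|f|\le e^{-tB}|e^{tB}f|$. For (d), the derivative of $e^{-t(I+B)}b$ is entrywise nonpositive. ∎

### 2.2. Tensor powers and correlated rows.

Both algorithms rest on the following fact. If a tensor power of $X$ has small energy, then part of it lies in the range of $\Pi$. This forces many rows of $X$ to correlate with a single row.

LEMMA 2.3. *Let $j\ge2$ and $0<\xi\le1$. Suppose that $\|X\|_F=1$, $\|X\|_2^2\le1/d$, and $H[X^{[j]}]\le1-\xi$, and that the nonzero rows of $X$ have volume at most $M$. Let $b\ge0$ with $\|b\|\le1$. Then some normalized row $a^{\mathsf T}$ of $X$ satisfies*

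$$\|(|Xa|-\eta b)_+\|^2\ge\frac{\xi^2}{128M},\qquad\text{where}\quad\eta=\frac{\sqrt\xi}{4}\Big(\frac{\xi^2d}{32M}\Big)^{1/(2j-2)}.$$

*Proof.* Write $X=\rho u$ and $G_{xy}=\langle u_x,u_y\rangle$. Let $\mathcal T=\{x:\rho_x>\sqrt\xi\,b_x/2\}$. By (2.1), $\|\Pi X^{[j]}\|_F\ge\sqrt\xi$. Setting the rows outside $\mathcal T$ to zero changes $X^{[j]}$ by at most $\sqrt\xi/2$ in norm. Hence

$$\frac\xi4\le\sum_{x,y\in\mathcal T}\Pi_{xy}\rho_x\rho_yG_{xy}^j\le\sqrt M\Big(\sum_{x,y\in\mathcal T}\rho_x^2\rho_y^2G_{xy}^{2j}\Big)^{1/2},$$

where we used $\sum_y\Pi_{xy}^2=\Pi_{xx}$. The last sum is therefore at least $\xi^2/(16M)$.

Define $\tau>0$ by $\tau^{2j-2}=\xi^2d/(32M)$. Pairs with $|G_{xy}|<\tau$ contribute at most $\tau^{2j-2}\|XX^{\mathsf T}\|_F^2\le\xi^2/(32M)$. Since $\sum_y\rho_y^2=1$ and $|G_{xy}|\le1$, some $y\in\mathcal T$ has

$$\sum_{x\in\mathcal T:\ |G_{xy}|\ge\tau}\rho_x^2G_{xy}^2\ge\frac{\xi^2}{32M}.$$

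Take $a^{\mathsf T}=u_y$. Every $x$ in this sum has $|X_xa|\ge\tau\rho_x\ge2\eta b_x$, so $|X_xa|-\eta b_x\ge|X_xa|/2$. ∎

## 3. Clustered approximations from eigenvalue growth.

We start with overlapping clusters, where the argument is short, and then turn to the block diagonal format. Both theorems are stated for a general matrix $F$. The statements in section 1 are the case $F=U_K$.

### 3.1. Overlapping clusters.

We seek $F\approx ZW$, where $Z$ has few nonzeros in each row. The supports of the columns of $Z$ are the clusters. Scale $F$ so that $\|F\|_F=1$. Let $d$ be its stable rank and $\phi$ its vector of row norms. Given $\varepsilon$, $\gamma$, and $j$, set

$$\xi=1-j\gamma,\quad t=\frac{2j}\xi\log\frac2\varepsilon,\quad\zeta=\Big(\frac\varepsilon2\Big)^{2/\xi},\quad\eta=\sqrt{\frac\xi{32}}\Big(\frac{\xi^2\zeta^2d}{512L}\Big)^{1/(2j-2)}.$$

**Algorithm 1** Approximation with overlapping clusters.

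1. Give each row an empty list of vectors.
2. Let $R_x$ be the component of $F_x$ orthogonal to its list. Stop if $\|R\|_F^2\le\varepsilon$.
3. Let $Q$ project onto the eigenvectors of $R^{\mathsf T}R$ with eigenvalues at most $4/d$. Compute $X'=e^{-tH}RQ$.
4. For each normalized row $a^{\mathsf T}$ of $X'$ put $\mathcal T_a=\{x:|R_xa|>\zeta\eta\phi_x\}$. Choose $a$ to maximize $\sum_{x\in\mathcal T_a}(R_xa)^2$.
5. Append $a^{\mathsf T}$ to $W$ and to the lists of the rows in $\mathcal T_a$. Go to step 2.

On termination, $Z_x$ holds the coefficients of the projection of $F_x$ onto the span of its list.

THEOREM 3.1. *Let $j\ge2$ be an integer, $0\le\gamma<1/j$, $\xi=1-j\gamma$, and $0<\varepsilon<1$. Let $F\ne0$ have stable rank $d$, and suppose its columns are combinations of eigenvectors of $H$ with eigenvalues at most $\gamma\lambda_{L+1}$. Then Algorithm 1 gives $\|F-ZW\|_F^2\le\varepsilon\|F\|_F^2$, where $Z$ has at most $(2/\varepsilon)^{15/\xi}L$ columns and at most*

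$$(2/\varepsilon)^{25/\xi}\,(L/d)^{1/(j-1)}$$

*nonzeros in each row.*

*Proof.* Consider an iteration with $\|R\|_F^2>\varepsilon$. We have $\langle R,F\rangle=\|R\|_F^2$. The nonzero singular values $s_i$ of $R(I-Q)$ exceed $2/\sqrt d$, so

$$\langle R(I-Q),F\rangle\le d^{-1/2}\sum_is_i\le\tfrac12\|R\|_F^2.$$

Thus $\varepsilon/2\le\langle RQ,F\rangle=\langle X',e^{tH}F\rangle$, which gives

$$\|X'\|_F\ge e^{-t\gamma}\varepsilon/2\ge\zeta.$$

Let $X=X'/\|X'\|_F$. Then $\|X\|_2^2\le4/(d\zeta^2)$. Lemma 2.2(b) gives $H[X]\le\gamma+\xi/(2j)$, and so $H[X^{[j]}]\le1-\xi/2$.

Apply Lemma 2.3 with $\xi/2$, $d\zeta^2/4$, and $L$ in place of $\xi$, $d$, and $M$, and with $b=e^{-tH}\phi$. After multiplying by $\|X'\|_F$, we find a normalized row $a^{\mathsf T}$ with

$$\|(|X'a|-\zeta\eta b)_+\|^2\ge\frac{\xi^2\zeta^2}{512L}.$$

Since $Qa=a$, we have $X'a=e^{-tH}Ra$. By Lemma 2.2(a),

$$(|X'a|-\zeta\eta b)_+\le e^{-tH}(|Ra|-\zeta\eta\phi)_+,$$

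and the maximum in step 4 is at least $\xi^2\zeta^2/(512L)$.

Appending $a$ to the list of row $x$ lowers $\|R_x\|^2$ by at least $(R_xa)^2>\zeta^2\eta^2\phi_x^2$. There are therefore at most $512L/(\xi\zeta)^2$ iterations, and each list has length at most

$$(\zeta\eta)^{-2}\le2^{14}\xi^{-3}\zeta^{-4}(L/d)^{1/(j-1)}.$$

The stated bounds follow from $\zeta^{-1}\ge\max(4,\xi^{-2})$. ∎

### 3.2. Disjoint clusters.

Theorem 3.1 does not give a block diagonal basis, because the number of different lists can be exponential in their length. We now need many rows to share one subspace.

THEOREM 3.2. *There are absolute constants $C,\delta_0>0$ with the following property. Let $0<\varepsilon<1$ and $0<\delta\le\delta_0$. Let $F\ne0$ have stable rank $d$, and suppose that*

$$\operatorname{tr}(F^{\mathsf T}HF)\le\varepsilon\delta\,\lambda_{L+1}\|F\|_F^2.$$

*Put $\kappa=4L/(\varepsilon d)$. Then there is a $(c,k)$-clustered basis $\bar U$ with*

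$$\|F-\bar U\bar U^{\mathsf T}F\|_F^2\le\varepsilon\|F\|_F^2,\qquad c\le\lceil6000L\log(1/\varepsilon)\rceil,\qquad k\le\kappa^{C\delta\log(1/\delta)}.$$

*It can be computed deterministically in exact arithmetic. The number of elementary operations and symmetric eigendecompositions is polynomial in the dimensions of $F$, in $\log(1/\varepsilon)$, and in $\log(1/\delta)$.*

#### 3.2.1. Algorithm.

Fix $\delta_0=10^{-8}$ and $\beta=1/2000$. Scale $F$ so that $\|F\|_F=1$, and write $F=\phi u$ with unit vectors $u_x$. By (2.1), $1/2\le\|\Pi F\|_F^2\le L/d$, so $\kappa\ge2$.

The algorithm keeps a family of subspaces, which initially contains only $\{0\}$. Let $\vartheta_x$ be the distance from $u_x$ to their union, and put $\Delta_x=\phi_x\vartheta_x$. The current error is $\|\Delta\|^2$.

Let $\mathcal V=\{x:\Delta_x>0\}$. Call a row $x\in\mathcal V$ *light* if $\Delta_x^2<\beta\|\Delta\|^2\Pi_{xx}/L$. Define a generalized Laplacian on $\mathcal V$ by

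$$B=H_{\mathcal V\mathcal V}+\operatorname{diag}\Big(\frac\beta\delta\,\Gamma+\mathbf 1_{\rm light}\Big),\qquad\Gamma_x=\frac1{2\Delta_x^2}\sum_yw_{xy}\phi_x\phi_y\|u_x-u_y\|^2.\tag{3.1}$$

The first added term penalizes rows where $u$ varies quickly relative to the current error. The second penalizes rows where little can be gained.

For nonempty $\mathcal S\subseteq\mathcal V$, let $\lambda(\mathcal S)$ be the least eigenvalue of $B_{\mathcal S\mathcal S}$. Put

$$M=8192\beta^{-1}\kappa^2(256\kappa)^{2/\beta},\qquad\alpha=\beta/\log M,$$

$$J(\mathcal S)=\lambda(\mathcal S)+\alpha\log\max(\operatorname{vol}(\mathcal S),M^{-3}).$$

Note that $\log M=O(\log\kappa)$.

**Algorithm 2** Approximation with disjoint clusters.

1. If $\|\Delta\|^2\le\varepsilon$, go to step 5.
2. Form $B$ and compute the set $\mathcal S_0$ of Lemma 3.3.
3. Pass to subsets that lower $J$, as described at the end of section 3.2.2.
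4. Add the subspace of Lemma 3.5 to the family, update $\Delta$, and go to step 1.
5. Assign each row to a nearest nonzero subspace. For each cluster, keep the leading $k$ left singular vectors of its rows of $F$, or all of them if there are fewer.

#### 3.2.2. Analysis and error bounds.

Fix a round with $\|\Delta\|^2>\varepsilon$. For $\psi\ge0$ on $\mathcal V$, apply $st\le(s^2+t^2)/2$ to $s=\psi_x/\Delta_x$ and $t=\psi_y/\Delta_y$. This gives

$$\frac12\sum_{x,y\in\mathcal V}w_{xy}\psi_x\psi_y\frac{\|u_x-u_y\|^2}{\vartheta_x\vartheta_y}\le\sum_x\Gamma_x\psi_x^2\le\frac\delta\beta B[\psi].\tag{3.2}$$

The first lemma is the reason that the rank depends on $L/d$ and not on $L$.

LEMMA 3.3. *There is a set $\mathcal S_0\subseteq\mathcal V$ with $\lambda(\mathcal S_0)\le22\beta$ and $\operatorname{vol}(\mathcal S_0)\le M$ on which $\max\vartheta\le24\min\vartheta$.*

*Proof.* There are four steps.

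**1. The matrix $B$ has many small eigenvalues.** Write $\vartheta_x=\sin\omega_x$ with $\omega_x\in[0,\pi/2]$, and let $v_x=(\sin\omega_x,\cos\omega_x)$. The difference $|\omega_x-\omega_y|$ is at most the angle between $u_x$ and $u_y$. Hence $E_\phi(v)\le E_\phi(u)$.

The matrix $\Delta u$ consists of some of the columns of $\phi(v\otimes u)$. Lemma 2.1 therefore gives $H[\Delta u]\le2H[F]\le2\delta\|\Delta\|^2$. Also $\sum_x\Gamma_x\Delta_x^2\le E_\phi(u)\le\delta\|\Delta\|^2$, and the light rows contribute at most $\beta\|\Delta\|^2$ to $\|\Delta\|^2$. Thus

$$B[\Delta u]\le4\beta\|\Delta\|^2.$$

Let $Y$ have as columns the $K'$ orthonormal eigenvectors of $B$ with eigenvalues at most $8\beta$. Then $\|Y^{\mathsf T}(\Delta u)\|_F^2\ge\|\Delta\|^2/2$. Since $\|\Delta u\|_2^2\le\|F\|_2^2=1/d$, we obtain

$$K'\ge\varepsilon d/2=2L/\kappa.$$

**2. Heat flow gives a concentrated vector of low energy.** The matrix $X=Y/\sqrt{K'}$ has $H[X^{[2]}]\le16\beta\le1/2$. Put

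$$p_x=\sqrt{\Pi_{xx}},\qquad b=(I+H)^{-1}p/\sqrt L.$$

Then $b\ge0$ and $\|b\|\le1$. Row $x$ of $(I+H)\Pi=\Pi(I+H)\Pi$ has norm at most $2p_x$. Applying the nonnegative matrix $(I+H)^{-1}$ and the triangle inequality gives

$$p\le2\sqrt L\,b.\tag{3.3}$$

From now on restrict $b$ to $\mathcal V$. Passing from $H$ to $B$ drops nonpositive terms of $(I+H)b$ and adds nonnegative ones, so $(I+B)b\ge0$.

Lemma 2.3, with $j=2$, $\xi=1/2$, and volume bound $L$, gives

$$g_0=(|Xa|-\eta b)_+,\qquad\eta=\tfrac1{64}\sqrt{K'/L},\qquad\|g_0\|^2\ge\frac1{512L}.$$

Let $t=\beta^{-1}\log(16\sqrt\kappa)$ and $g_t=e^{-tB}g_0$. By Lemma 2.2(c),

$$\|g_0\|^2+\eta\langle g_0,b\rangle=\langle g_0,|Xa|\rangle\le e^{8\beta t}\|g_t\|/\sqrt{K'}.\tag{3.4}$$

Put $g=g_t/\|g_t\|$. The first term of (3.4) gives $\|g_0\|/\|g_t\|\le16\sqrt\kappa\,e^{8\beta t}=e^{9\beta t}$. Hence $B[g]\le9\beta$ by Lemma 2.2(b). The second term and Lemma 2.2(d) give

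$$\langle g,b\rangle\le\ell:=32\kappa e^{2t}/\sqrt L.$$

**3. Truncation gives a small support.** Let $s=\beta/(2\ell)$ and $h=(g-sb)_+$. Then $\|h\|^2\ge1-2s\ell=1-\beta$. The off-diagonal entries of $B$ are nonpositive and $Bb\ge-b$, so

$$B[h]\le h^{\mathsf T}B(g-sb)\le\tfrac12B[h]+\tfrac12B[g]+s\ell.$$

Therefore $B[h]\le10\beta\le11\beta\|h\|^2$. On the support of $h$ we have $b<g/s$. By (3.3), this support has volume at most $4L\ell/s=M$.

**4. We select one scale of $\vartheta$.** For $i\in\mathbb Z$, let $\chi_i(s)=\cos(s-i\pi/2)$ when $|s-i\pi/2|<\pi/2$, and let it be zero otherwise. The map $\chi=(\chi_i)_i$ is 1-Lipschitz and takes unit vectors as values. Moreover,

$$(\log\vartheta_x-\log\vartheta_y)^2\le\frac{(\vartheta_x-\vartheta_y)^2}{\vartheta_x\vartheta_y}\le\frac{\|u_x-u_y\|^2}{\vartheta_x\vartheta_y}.$$

Lemma 2.1, applied to $B$, and (3.2) give $B[h\,\chi(\log\vartheta)]\le2B[h]$. Some nonzero column of $h\,\chi(\log\vartheta)$ thus has Rayleigh quotient at most $22\beta$. Let $\mathcal S_0$ be its support. On this set $\vartheta$ varies by a factor of at most $e^\pi<24$. ∎

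For the moment, let $\mathcal S$ minimize $J$ over the nonempty subsets of $\mathcal S_0$. We remove this exhaustive search at the end.

Let $\psi\ge0$ be a unit eigenvector of $B_{\mathcal S\mathcal S}$ for $\lambda(\mathcal S)$. Replacing $\mathcal S$ by the support of $\psi$ does not increase $J$, so we may assume $\psi>0$. From $J(\mathcal S)\le J(\mathcal S_0)\le23\beta$ and (2.1) we get

$$H[\psi]\le B[\psi]\le26\beta<\tfrac1{64},\qquad\operatorname{vol}(\mathcal S)\ge\|\Pi\psi\|^2\ge\tfrac12.\tag{3.5}$$

In the rest of this subsection, $\mathbb P$ and $\mathbb E$ refer to the distribution $(\psi_x^2)$ on $\mathcal S$. The matrix $B'=B_{\mathcal S\mathcal S}-\lambda(\mathcal S)I$ is a generalized Laplacian with $B'\psi=0$. Hence $B'[\psi q]=E_\psi(q)$ for every $q$.

LEMMA 3.4. *Every real function $q$ on $\mathcal S$ satisfies $E_\psi(q)\ge\frac\alpha2\operatorname{Var}q$. If $q\ge0$ is nonzero and*

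$$z(q):=\log\frac{\mathbb Eq^2}{16(\mathbb Eq)^2}\le2\log M,$$

*then also $E_\psi(q)\ge\frac\alpha2z(q)\,\mathbb Eq^2$.*

*Proof.* Fix $s\in\mathbb R$. Let $q_+=(q-s)_+$ and $q_-=(s-q)_+$. Let $\mu_\pm$ be the volumes of their supports divided by $\operatorname{vol}(\mathcal S)$, so that $\mu_++\mu_-\le1$.

Each nonempty support $\mathcal T$ has $J(\mathcal T)\ge J(\mathcal S)$, and the corresponding function satisfies $E_\psi(q_\pm)\ge(\lambda(\mathcal T)-\lambda(\mathcal S))\,\mathbb Eq_\pm^2$. Since $E_\psi(q)\ge E_\psi(q_+)+E_\psi(q_-)$, we obtain, using (3.5),

$$E_\psi(q)\ge\alpha\sum_\pm\min\big(\log(1/\mu_\pm),\,2\log M\big)\,\mathbb Eq_\pm^2.\tag{3.6}$$

Choosing $s$ with $\mu_\pm\le1/2$ proves the first claim.

For the second, we may assume $\mathbb Eq^2=1$ and $z=z(q)>0$. Take $s=1/(4\mathbb Eq)$, so that $s^2=e^z$. Since $q^2-2sq\le q_+^2\le q^2$, we have $1/2\le\mathbb Eq_+^2\le1$. Since $\mathbb E(q-s)^2=1/2+e^z$, we have $\mathbb Eq_-^2\ge e^z/2$.

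If $\mu_+\le e^{-z}$, the term of (3.6) with $q_+$ suffices. Otherwise we use $\log(1/\mu_-)\ge\mu_+$ and get

$$E_\psi(q)\ge\frac\alpha2\big(\log(1/\mu_+)+e^z\mu_+\big)\ge\frac\alpha2z,$$

because $e^z\mu_+\ge\log(e^z\mu_+)$. ∎

LEMMA 3.5. *There is a subspace $\mathcal Y$ of dimension at most $\kappa^{C\delta\log(1/\delta)}$ such that*

$$\mathbb P\{\operatorname{dist}(u_x,\mathcal Y)\le\vartheta_x/2\}\ge3/4.$$

*Proof.* Let $f=4u/\min_{\mathcal S}\vartheta$ and $\theta=2\cdot10^6\delta$. By (3.2) and (3.5),

$$E_\psi(f)\le16\cdot24^2\cdot26\,\delta\le\theta/8.$$

Define $\tilde f$ by projecting the columns of $\psi f$ onto the eigenvectors of $B'$ with eigenvalues at most $\theta$, and calling the result $\psi\tilde f$. Then $E_\psi(\tilde f)\le\theta/8$ and $\mathbb E\|f-\tilde f\|^2\le1/8$. By Markov's inequality, it suffices to find $\mathcal Y$ with

$$\mathbb P\{\operatorname{dist}(\tilde f,\mathcal Y)>1\}\le1/8.\tag{3.7}$$

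By Lemma 3.4, all eigenvalues of $B'$ after the first are at least $\alpha/2$. If $\theta<\alpha/2$, then $\tilde f$ is constant and a line suffices. Assume therefore that $\theta\ge\alpha/2$. Then $\delta\log M$ is bounded below by a positive absolute constant. Set

$$j=\lfloor1/(8\theta)\rfloor\ge2,\qquad i_0=\lceil\log_2(1/\delta)\rceil,$$

$$\eta=\frac{(128M)^{-1/(2j-2)}}{4\sqrt2},\qquad\tau=\frac\eta{17}\,e^{-\theta i_0/\alpha}M^{-\delta}.$$

Let $\mathcal Y$ be spanned by $\mathbb E\tilde f$ and by the eigenvectors of the covariance matrix of $\tilde f$ with eigenvalues above $\tau^2$. By the spectral gap of $B'$, this matrix has trace at most $\theta/\alpha$. Hence $\dim\mathcal Y\le1+\theta/(\alpha\tau^2)$.

We have $\theta/\alpha=O(\delta\log M)$, $1/(j-1)=O(\delta)$, and $i_0=O(\log(1/\delta))$. The lower bound on $\delta\log M$ absorbs additive constants, so

$$\log\big(1+\theta/(\alpha\tau^2)\big)=O(\delta\log(1/\delta)\log\kappa).$$

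This is the required bound on the dimension.

Let $r$ be the component of $\tilde f$ orthogonal to $\mathcal Y$. Then $E_\psi(r)\le\theta/8$, and

$$\mathbb E(r_xa)^2\le\tau^2\quad\text{for every unit vector }a.\tag{3.8}$$

Suppose that (3.7) fails. We first find a direction in which $r$ is often large, and then contradict (3.8).

**1. A direction with a heavy tail.** Write $r_x=\|r_x\|\hat r_x$ with $\|\hat r_x\|=1$, and define

$$v_x=\frac{(1,r_x)}{\sqrt{1+\|r_x\|^2}}=:(c_x,s_x\hat r_x),\qquad v'_x=(c_x,s_x\hat r_x^{\otimes j}).$$

The vector $v_x$ is a 1-Lipschitz function of $r_x$. With $G=\langle\hat r_x,\hat r_y\rangle$ we have

$$1-\langle v'_x,v'_y\rangle=(1-c_xc_y-s_xs_y)+s_xs_y(1-G^j)\le j\,(1-\langle v_x,v_y\rangle).$$

Let $X'$ have rows $\psi_xs_x\hat r_x$. By Lemma 2.1 and (3.5),

$$H[X'^{[j]}]\le H[\psi v']\le\tfrac1{64}+j\theta/8\le\tfrac1{32}.$$

Since (3.7) fails, $\|X'\|_F^2\ge1/16$. We may thus apply Lemma 2.3 to $X=X'/\|X'\|_F$, with $\xi=1/2$, $d=1$, and $b=\psi$. It gives $a^{\mathsf T}=\hat r_y$ for some $y$, with $\|(|Xa|-\eta\psi)_+\|^2\ge1/(512M)$.

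Now $|X_xa|\le4\psi_x\min(1,|r_xa|)$. Therefore the set $\mathcal A=\{x:|r_xa|>\eta/4\}$ satisfies

$$\mathbb P(\mathcal A)\ge\frac1{8192M}\ge M^{-2}.$$

**2. Heat flow rules out this tail.** Define $q_i\ge0$ by $\psi q_i=e^{-(i/\alpha)B'}(\psi\mathbf 1_{\mathcal A})$, and let $z_i=z(q_i)$. We have $\mathbb Eq_i=\mathbb P(\mathcal A)$ for all $i$. Hence the $z_i$ are nonincreasing, and $z_0\le2\log M$. Lemmas 3.4 and 2.2(b) give

$$\frac\alpha2z_i\le\frac{E_\psi(q_i)}{\mathbb Eq_i^2}\le\frac\alpha2(z_{i-1}-z_i).$$

Thus $z_i\le z_{i-1}/2$, and so $z_{i_0}\le2\delta\log M$. Equivalently, $\|\psi q_{i_0}\|\le4M^\delta\,\mathbb P(\mathcal A)$.

The vector $(\psi r)a$ is a combination of eigenvectors of $B'$ with eigenvalues at most $\theta$. Lemma 2.2(c) and (3.8) yield

$$\frac\eta4\,\mathbb P(\mathcal A)\le\langle\psi\mathbf 1_{\mathcal A},|(\psi r)a|\rangle\le e^{\theta i_0/\alpha}\,\tau\cdot4M^\delta\,\mathbb P(\mathcal A)=\frac{4\eta}{17}\,\mathbb P(\mathcal A).$$

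This is a contradiction. ∎

*Proof of Theorem* 3.2. Let $\mathcal G\subseteq\mathcal S$ consist of the rows that are not light and satisfy $\operatorname{dist}(u_x,\mathcal Y)\le\vartheta_x/2$. By (3.1) and (3.5), the light rows have probability at most $1/64$. Hence $\mathbb P(\mathcal G)\ge47/64$. By (2.1) and (3.5),

$$\sqrt{\mathbb P(\mathcal G)}\le\|(\Pi\psi)_{\mathcal G}\|+\|(I-\Pi)\psi\|\le\sqrt{\operatorname{vol}(\mathcal G)}+\tfrac18,$$

so $\operatorname{vol}(\mathcal G)\ge1/2$. Adding $\mathcal Y$ to the family lowers the error by at least

$$\frac34\sum_{x\in\mathcal G}\Delta_x^2\ge\frac{3\beta}{8L}\|\Delta\|^2\ge\frac{\|\Delta\|^2}{6000L}.$$

The error starts at one, so it reaches $\varepsilon$ within $\lceil6000L\log(1/\varepsilon)\rceil$ rounds. Projecting the rows of each cluster onto its subspace gives blocks of rank at most $k$ with total error at most $\varepsilon$. The truncated SVDs in step 5 do at least as well.

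It remains to implement step 3. Apart from $J(\mathcal S)\le J(\mathcal S_0)$, minimality was used only in (3.6), for level sets $\{q>s\}$ and $\{q<s\}$. The proof of Lemma 3.5 needs (3.6) only for the following functions:

- a second eigenvector of $B'$ divided by $\psi$, if $|\mathcal S|>1$;
- the functions $q_1,\dots,q_{i_0}$, for each of the at most $n$ candidates $a^{\mathsf T}=\hat r_y$.

Each of them has at most $2n$ nonempty level sets. Start from $\mathcal S_0$, pass to the support of $\psi$, and evaluate $J$ on all these level sets. If one has a smaller value, move to it and repeat. Every move is to a proper subset, so there are fewer than $n$ moves. The proof of Lemma 3.5 applies to the final set. All other steps, including Lemma 3.3, are explicit. ∎

### 3.3. Comparison with the truncated SVD.

Let $A_K=U_K\Sigma_KV_K^{\mathsf T}$ be the rank-$K$ truncated SVD of a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$.

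COROLLARY 3.6. *Let $A\in\mathbb R^{m\times n}$ be entrywise nonnegative. Let $K\le L<\min(m,n)$, $0<\varepsilon<1/8$, and $0<\delta\le\delta_0$. Suppose that $\sigma_{L+1}<\sigma_1$ and*

$$\sigma_1^2-\sigma_K^2\le\varepsilon\delta\,(\sigma_1^2-\sigma_{L+1}^2).$$

*Then there are $(c,k)$-clustered bases $\bar U,\bar V$, with $c,k$ as in Theorem 3.2 for $d=K$, and a matrix $\bar S$ such that*

$$\|A-\bar U\bar S\bar V^{\mathsf T}\|_F\le\|A-A_{K'}\|_F,\qquad K'=\lfloor(1-8\varepsilon)K\rfloor.$$

*Besides the cluster labels, this approximation takes at most $(m+n)k+2ckK$ numbers.*

*Proof.* Scale so that $\sigma_1=1$. Apply Theorem 3.2 to $I-AA^{\mathsf T}$ with $F=U_K$, and to $I-A^{\mathsf T}A$ with $F=V_K$. Let $R$ and $R'$ be the two residuals, each of squared Frobenius norm at most $\varepsilon K$.

Store $\bar S=(\bar U^{\mathsf T}U_K)(\bar V^{\mathsf T}V_K)^{\mathsf T}$ in factored form. The approximation is $\hat A=(U_K-R)(V_K-R')^{\mathsf T}$, and $\|\hat A\|_F^2\le K$. Using $R^{\mathsf T}U_K=R^{\mathsf T}R$, its analogue for $R'$, and $\sigma_K\ge1-\varepsilon$, we get

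$$\langle A,\hat A\rangle\ge\operatorname{tr}\Sigma_K-\|R\|_F^2-\|R'\|_F^2-\|R\|_F\|R'\|_F\ge(1-4\varepsilon)K.$$

Hence $\|A-\hat A\|_F^2\le\|A\|_F^2-(1-8\varepsilon)K\le\|A-A_{K'}\|_F^2$. ∎

Theorem 3.2 bounds the average squared sine of the principal angles. Several clusterings together control all the angles.

COROLLARY 3.7. *Let $U_K$ contain the first $K$ eigenvectors of $H$. Suppose that $\lambda_K\le\varepsilon\delta\lambda_{L+1}$, with $\varepsilon,\delta$ as in Theorem 3.2. Then there are $T=\lceil\varepsilon^{-1}\log(2K)\rceil$ clustered bases, obeying the bounds on $c$ and $k$ for $\kappa=4L/\varepsilon$, such that every unit vector in $\operatorname{range}(U_K)$ is within distance $\sqrt{3\varepsilon}$ of the range of one of them.*

*Proof.* We use matrix multiplicative weights [3]. At step $i$, put $\Omega_i=\exp(\sum_{l<i}G_l)$ and apply Theorem 3.2 to $F=U_K\Omega_i^{1/2}$, whose stable rank is at least one. Let $P_i$ project onto the resulting basis, and set $G_i=U_K^{\mathsf T}(I-P_i)U_K$.

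Then $\operatorname{tr}(\Omega_iG_i)\le\varepsilon\operatorname{tr}\Omega_i$ and $e^{G_i}\preceq I+2G_i$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$ [7] gives $\operatorname{tr}\Omega_{T+1}\le K(1+2\varepsilon)^T$. Hence $\sum_iG_i\preceq3\varepsilon TI$, and the claim follows by averaging. ∎

## 4. Lower bounds and discussion.

### 4.1. The test graph.

Let $H$ be half the combinatorial Laplacian of the cube $\{-1,1\}^m$, so that $n=2^m$. Its eigenvectors are the characters $n^{-1/2}\prod_{i\in\mathcal I}x_i$, with eigenvalue equal to the degree $|\mathcal I|$.

We write $\operatorname{Ent}$ for Shannon entropy. For a positive semidefinite matrix of trace one, it denotes the entropy of the eigenvalues.

LEMMA 4.1. *Let $x$ be a random column vector in $\{-1,1\}^\ell$. Suppose that the eigenvalues of $\mathbb Exx^{\mathsf T}/\ell$, apart from at most $k$ of them, sum to $p$. Then*

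$$\operatorname{Ent}(x)\le0.177\,\ell+\tfrac k2\log(1+3\ell)+\tfrac32\ell p.$$

*Proof.* Let $s_i$ be these eigenvalues. Add to $x$ an independent vector uniform on $[-1,1]^\ell$. The sum has differential entropy $\operatorname{Ent}(x)+\ell\log2$. The Gaussian maximizes entropy for a given second moment matrix, so this is at most $\frac12\sum_i\log(2\pi e(\ell s_i+1/3))$. Thus

$$\operatorname{Ent}(x)\le\tfrac\ell2\log(\pi e/6)+\tfrac12\sum_i\log(1+3\ell s_i).$$

Use $s_i\le1$ for the exceptional terms and $\log(1+s)\le s$ for the others. ∎

### 4.2. Overlapping clusters.

THEOREM 4.2. *On the cube let $K=m+1$. Suppose that $\|U_K-ZW\|_F^2\le K/40$, where $Z$ has $N$ columns and at most $k$ nonzeros per row. Then*

$$k\ge\frac{0.44\,m}{\log\big((N+1)\sqrt{1+3m}\big)}.$$

*Proof.* Row $x$ of $U_K$ is $(1,x^{\mathsf T})/\sqrt n$. Let $x$ be uniform, and let $g$ be the support of $Z_x$. It takes at most $(N+1)^k$ values.

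Delete the constant column. Then $x$ has mean squared distance at most $K/40\le m/20$ from a subspace of dimension at most $k$ determined by $g$. Applying Lemma 4.1 conditionally on $g$ gives

$$m\log2-k\log(N+1)\le\operatorname{Ent}(x\mid g)\le0.252\,m+\tfrac k2\log(1+3m).\qquad∎$$

Fix $j\ge2$ and take $L=\sum_{i\le j}\binom mi$. Then $\lambda_K/\lambda_{L+1}=1/(j+1)$ and $L/K\le(m+1)^{j-1}$. If $N$ is polynomial in $L$, the theorem forces

$$k\ge(L/K)^{1/(j-1)-o(1)}\qquad(m\to\infty).$$

Thus, for fixed $\varepsilon\le1/40$, the exponent in Theorem 3.1 is optimal for every $\gamma\in[1/(j+1),1/j)$.

Taking $L=K$ instead gives the eigenvalue ratio $1/2$, and $k$ must have order at least $K/\log K$. So at $\gamma=1/2$ no bound in terms of $L/K$ is possible with polynomially many columns.

### 4.3. Disjoint clusters.

We use the following inequality for positive semidefinite matrices $P_i,Q_i$ of trace one and probabilities $p_i$:

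$$\operatorname{Ent}\Big(\sum_ip_iP_i\otimes Q_i\Big)\ge\operatorname{Ent}\Big(\sum_ip_iP_i\Big)+\sum_ip_i\operatorname{Ent}(Q_i).\tag{4.1}$$

It is the concavity of quantum conditional entropy [14], applied to the matrices $P_i\otimes Q_i$.

THEOREM 4.3. *Let $m=\ell s$ with positive integers $\ell,s$, where $\ell$ exceeds an absolute constant. Let $K=\sum_{i\le s}\binom mi$. If a $(c,k)$-clustered basis on the cube has $c\le2^{m/2}$ and $\|U_K-\bar U\bar U^{\mathsf T}U_K\|_F^2\le K/80$, then*

$$k\ge\tfrac12\,\ell^{s/40}.$$

*Proof.* At least half of the $K$ characters have degree $s$, so their mean squared error is at most $1/40$. Split the coordinates at random into $s$ groups of size $\ell$, and choose one coordinate from each group. This produces a uniform $s$-subset. Hence, for some splitting, the $\ell^s$ characters obtained in this way have mean squared error at most $1/40$.

Write $x=(x^{(1)},\dots,x^{(s)})$ for this splitting. Up to a common factor, the rows formed by these characters are the unit vectors

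$$v_x=\ell^{-s/2}\,x^{(1)}\otimes\dots\otimes x^{(s)}.$$

Let $x$ be uniform, let $g$ be its cluster, and put $P_g=\mathbb E[v_xv_x^{\mathsf T}\mid g]$. On average, at most $1/40$ of the trace of $P_g$ lies outside its $k$ largest eigenvalues. Therefore

$$\mathbb E\operatorname{Ent}(P_g)\le\log(2k)+\tfrac s{40}\log\ell.\tag{4.2}$$

Let $Q_i$ be the second moment matrix of $x^{(i)}/\sqrt\ell$ conditioned on $g,x^{(1)},\dots,x^{(i-1)}$. Let $p_i$ be the sum of its eigenvalues that are at most $\ell^{-1/2}$. Iterating (4.1) gives

$$\mathbb E\operatorname{Ent}(P_g)\ge\sum_i\mathbb E\operatorname{Ent}(Q_i)\ge\tfrac12\log\ell\,\sum_i\mathbb Ep_i.\tag{4.3}$$

Each $Q_i$ has at most $\sqrt\ell$ larger eigenvalues. For large $\ell$, the chain rule and Lemma 4.1 give

$$0.34\,m\le m\log2-\log c\le\operatorname{Ent}(x\mid g)\le0.19\,m+\tfrac32\ell\sum_i\mathbb Ep_i.$$

Thus $\sum_i\mathbb Ep_i\ge s/10$. Comparing (4.2) with (4.3) completes the proof. ∎

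To compare with Theorem 3.2, let $L$ count the characters of degree below $m/20$. Then $L\le2^{0.29m}$, so Theorem 4.3 allows $L^{1.7}$ clusters. For large $\ell$, the hypothesis of Theorem 3.2 holds with $\varepsilon=1/80$ and $\delta=1600/\ell$, and $\kappa\le2^m$. Theorem 4.3 gives

$$2k\ge\kappa^{c_0\delta\log(1/\delta)}$$

with an absolute $c_0>0$, and $\kappa\to\infty$ as $s\to\infty$. The exponent in Theorem 3.2 therefore has the optimal order.

On the same graph, Theorem 3.1 with $j=\lfloor\ell/40\rfloor$ needs only $e^{O(s)}$ nonzeros per row, whereas disjoint clusters need $\ell^{\Omega(s)}$. The factor $\log(1/\delta)$ is thus the cost of disjointness.

### 4.4. Scope of the results.

The sign condition on $H$ is essential. With $U_K$ as in Theorem 4.2, the positive semidefinite matrix $I-U_KU_K^{\mathsf T}$ has $\lambda_K/\lambda_{K+1}=0$, and yet that lower bound applies.

The constants in Theorem 3.2 are very large, so its value is asymptotic. We report no experiments and make no claim about partitions produced by METIS or GRACLUS. Our clusters are not claimed to have small cuts, and our algorithms compress a given eigenspace without speeding up its computation. Corollary 3.6 concerns singular values close to $\sigma_1$. It does not cover matrices with $\sigma_K\ll\sigma_1$.

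## 5. Related work.

The block diagonal format and the comparison at equal memory are due to Savas and Dhillon [18]. Si, Shin, Dhillon, and Parlett [19] analyze the resulting subspace by perturbation from a given, nearly block diagonal partition. Local eigenvectors on aggregates are also used as multigrid coarse spaces [5]. Filoche, Mayboroda, and Tao [10] prove decay estimates for eigenvectors of $M$-matrices in terms of an effective potential.

Peng, Sun, and Zanetti [17] approximate the first $K$ eigenvectors by cluster indicators. In the sharper form of Macgregor and Sun [15], the relative squared error is at most $\rho(K)/\lambda_{K+1}$, where $\rho(K)$ is the $K$-way expansion. Higher-order Cheeger inequalities, from Lee, Oveis Gharan, and Trevisan [12] to the sharp version of Li [13], control expansion through $\sqrt{\lambda_K}$. This route does not give a bound in terms of the eigenvalue ratio alone. Bolla et al. [8] obtain a bound in terms of eigenvalue ratios, with a number of clusters exponential in $K$.

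Two results are closest to ours. Kwok, Lau, Lee, Oveis Gharan, and Trevisan [11, Lem. 3.1] approximate a single nonnegative unit function of Rayleigh quotient $R$ by one with $2L+1$ steps, with squared error $4R/\lambda_L$. Theorem 3.2 is a counterpart for arbitrarily many functions and one common partition, and Theorem 4.3 shows that ranks above one then become necessary. We borrow their observation that the distance to the current approximation has low energy.

Arora, Barak, and Steurer [2] cut any graph into pieces whose number of small eigenvalues is a small power of $n$. Their decomposition controls the cut edges, which ours does not. Ours controls the approximation of the eigenspace and the number of clusters, and has $L/K$ in the role of $n$.

Several other ingredients have earlier sources. Heat flow followed by truncation appears in [2], and normalized rows with smooth cutoffs appear in [12]. Lemma 3.4 adapts the classical passage from Faber–Krahn to Nash inequalities [4] to a setting with two different measures. The thresholded greedy step of Algorithm 1 follows Bhaskara and Tai [6]. Tensor powers are a standard tool for rank bounds [1], and Diakonikolas and Kane [9] use a low-dimensional span of tensor powers to construct small covers by balls. The entropy argument of Theorem 4.3 is in the style of Nayak [16].

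## 6. Conclusions.

We have shown that a small ratio $\lambda_K/\lambda_{L+1}$ forces the dominant eigenspace of a generalized Laplacian to be approximately of low rank on clusters. At fixed accuracy there are $O(L)$ clusters, and the rank is a small power of $L/K$. Under this spectral condition, the subspace containment observed in [18] holds for a suitable partition of every weighted graph, and it saves memory when $k\ll K$ and $ck\ll n$. The cube shows that the exponent has the right order for disjoint clusters and the right value for overlapping ones. It remains open whether the same bounds can be attained, with practical constants, without first computing the eigenvectors.
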